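# Bounds of Any Prescribed Accuracy on the Moments for Two-Class Ensembles of Random Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Dhurandhar bounded the probability, over training samples, that an ensemble of fixed-height random decision trees assigns a given class to a given input, and used this to bound the moments of the generalization error. That bound can be off by a constant even when its parameters are chosen optimally. For two classes, a known finite distribution and fixed tie-breaking rules, we replace it by deterministic upper and lower bounds of any prescribed additive accuracy. They hold for every sample size, tree height and number of trees. At fixed accuracy they are computed in quasi-polynomial time. The same holds for the expected error, and for the joint moments of a fixed number of ensembles grown independently on one sample. The proof uses the Kelley–Meka generator and a recent preprint proving the asymptotic Gotsman–Linial conjecture. The exponents in the running time are large, so the result is theoretical.

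**Keywords** random decision trees, moments, two-sided bounds, deterministic approximate counting

## 1 Introduction

An ensemble of random decision trees chooses its splits without looking at the data, labels each leaf by the majority of its training points, and lets the trees vote [5]. Dhurandhar and Dobra [3, 4] proposed studying such classifiers through the moments of their generalization error over all samples of size $N$. These moments can be computed exactly for one tree. For $T$ trees the direct formula takes time exponential in $T$, because overlapping leaves share training points.

Dhurandhar [2] therefore gave an upper bound. With $d$ attributes and height $h$, an input $x$ has $q=\binom dh$ possible paths. Suppose that at most $j$ of them vote for $y$ on every sample in a set of probability at least $\beta$. The main theorem of [2] states that the ensemble $\zeta$ satisfies

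$$P[\zeta(x)=y]\le \beta\,P[\mathrm{Bin}(T,j/q)\ge T/2]+1-\beta. \tag{1}$$

The set is built from Bonferroni's inequality. Finding the best set efficiently, and avoiding the loss in high dimension, are left open there. Even the best set does not make (1) tight: in Section 4 the left side tends to $1/2$ while the right side stays above $3/4-o(1)$.

Other bounds for majority votes include Breiman's [1], the C-bound [6] and the second-order bounds of [7, 8]. They use statistics of one or two voters and do not reach a prescribed accuracy. Simulation does reach it, but gives a confidence statement, whereas (1) holds with certainty.

The closest deterministic methods come from pseudorandomness. The generator of Gopalan, O'Donnell, Wu and Zuckerman [9] handles functions of halfspaces under product distributions, at a cost exponential in the number of halfspaces. On the Boolean cube, O'Donnell, Servedio and Tan [10] obtain quasi-polynomial cost for intersections of halfspaces, and Qin, Yao, Zhao and Zhou [11] construct generators for thresholds of halfspaces. Here we need the majority of many votes that depend on a multinomial sample. We know of no earlier deterministic quasi-polynomial method for this problem.

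For two classes and a known finite distribution, we compute the whole distribution function of the number of paths voting for $y$, to additive accuracy $\varepsilon$. The algorithm is deterministic and is quasi-polynomial for fixed $\varepsilon$. It gives an upper bound within $2\varepsilon$ of the true probability, and a matching lower bound, for all $T$ at once. No valid bound can improve on these by more than $2\varepsilon$. It also solves the best-set problem of [2] in the same time, up to a loss of $2\varepsilon$ in mass.

Section 2 gives the model and the results we quote. Section 3 states and proves the theorem. Section 4 compares it with (1) on two examples, and Section 5 discusses what remains open.

## 2 Preliminaries

We first describe the ensemble, then recall the moment expressions and list our tools.

### 2.1 Ensemble of Random Decision Trees

As in [2], attributes are categorical or have predetermined split points. The distribution of $(X,Y)$ is given as a table of rational probabilities on $n$ inputs and two classes. The sample consists of $N$ independent draws.

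In each tree, an input $x$ follows a uniformly random set $I$ of $h$ attributes. Its leaf $L_I$ consists of the inputs that agree with $x$ on $I$. The leaf votes for the more frequent class among its training points. A tied or empty leaf votes for a class fixed in advance. The $T$ trees are independent, and a tie in their vote is also settled by a fixed rule.

Let $m(x,y)$ be the number of paths voting for $y$ at $x$. This is $m_h(S)$ in [2].

### 2.2 Generic Expressions

Let $f_y(a)$ be the probability that $y$ wins when each tree votes for it independently with probability $a$. This function increases from $0$ to $1$. Hence the numbers

$$c_y(j)=f_y(j/q)-f_y((j-1)/q),\qquad 1\le j\le q,$$

are nonnegative and sum to one. Conditioning on the sample, as in [2], gives

$$P[\zeta(x)=y]=\sum_{j}c_y(j)\,P[m(x,y)\ge j]. \tag{2}$$

Let $GE(\zeta)$ be the probability that $\zeta$ misclassifies a fresh point. As in equation (6) of [2], different classifiers in a product use independent paths. For ensembles $\zeta_1,\dots,\zeta_r$ grown independently on one sample,

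$$E\prod_{a=1}^rGE(\zeta_a)=\sum_{(x_a,y_a,j_a)_{a\le r}}\Big(\prod_{a}P[X=x_a,Y\ne y_a]\,c_{y_a}(j_a)\Big)P[m(x_a,y_a)\ge j_a\ \forall a]. \tag{3}$$

The coefficients in (3) are also nonnegative and sum to one.

### 2.3 Quoted Results

A random set has *rate* $s$ if it contains each index independently with probability $s$. *Noise of rate $s$* replaces the signs in such a set by fresh uniform signs. The letters $c,C$ denote positive absolute constants.

**Fact A** (OpenAI preprint [12]). The sign of a polynomial of degree at most $D$ on $\{\pm1\}^k$ has average sensitivity at most $8D\sqrt k$. By Peres's reduction [13], [14, Section 5.5], noise of rate $s$ applied to a uniform point therefore changes this sign with probability at most $CD\sqrt s$.

**Fact B** (Kelley and Meka [15, Theorem 1.3]). There is an explicit generator with seed length $(D/\eta)^{O(1)}\log(2k)$ such that, for every polynomial $p$ of degree at most $D$ on $\mathbb R^k$, the probability of $p>0$ under the generator is within $\eta$ of its probability under the standard Gaussian law.

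We also use the following classical results.

- The Chernoff, Hoeffding, Harris and Efron–Stein inequalities.
- Hypercontractivity on the cube [14]: $\sum_A\gamma^{|A|}\hat f(A)^2\le\|f\|_{1+\gamma}^2$ for $0\le\gamma\le1$, and $\|p\|_a\le(a-1)^{D/2}\|p\|_2$ for $a\ge2$ and $\deg p\le D$.
- The Erdős–Littlewood–Offord inequality: a sum of $k$ uniform signs with weights at least $1$ lies in a given interval of length $4$ with probability at most $C/\sqrt{k+1}$.
- The local limit theorem [16]: if $S$ is a sum of independent Bernoulli variables with variance $v^2$, then for every integer $j$, the number $vP[S=j]$ is within $C/v$ of the standard normal density at $(j-ES)/v$.

## 3 Characterizing a Two-Class Ensemble

We explain why the direct approaches are slow, then state and derive the main result.

### 3.1 Direct Approaches

Expanding (2) over the paths of all trees gives $q^T$ terms. Tracking the joint law of all leaf margins takes $N^{O(q)}$ states. Approximating the votes one at a time is also insufficient, since $f_y$ changes by a constant over an interval of length $1/\sqrt T$. To handle all $T$, we must decide on which side of a given threshold the total vote lies, although this total may be sharply concentrated near the threshold.

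### 3.2 Main Result

**Theorem 1** *In the two-class model of Section 2.1, let $0<\varepsilon<1$, let $x_1,\dots,x_r$ be inputs and let $y_1,\dots,y_r$ be classes. A deterministic algorithm computes numbers $G(j_1,\dots,j_r)$, for $1\le j_a\le q$, such that*

$$\big|G(j_1,\dots,j_r)-P[m(x_a,y_a)\ge j_a\ \forall a]\big|\le\varepsilon .$$

*Its running time is a polynomial in the input length times*

$$\exp\Big(\big(r\varepsilon^{-1}\log(2nqN)\big)^{O(1)}\Big). \tag{4}$$

*In particular, taking $r=1$, for every $T$ we have*

$$\sum_jc_y(j)G(j)-\varepsilon\ \le\ P[\zeta(x)=y]\ \le\ \sum_jc_y(j)G(j)+\varepsilon. \tag{5}$$

*The moment (3) can be computed to within $\varepsilon$ in the same time, multiplied by a polynomial in $T$.*

For the best-set problem, note that every set of samples on which $m(x,y)\le j$ is contained in the level set $\{m(x,y)\le j\}$. For $j<q$, the number $1-G(j+1)-\varepsilon$ is a lower bound on the mass of this optimal set, and is within $2\varepsilon$ of it.

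The proof has three steps.

1. We generate the sample from random signs in which all votes are increasing. We average the votes of well-populated leaves over a small fraction of these signs. This rarely moves the total across a given threshold (Lemmas 1–3).
2. The resulting total is very close to a polynomial of low degree (Lemma 4).
3. We estimate deterministically the probability that this polynomial is positive (Lemma 5).

The first step is motivated by the conjectures of Benjamini, Kalai and Schramm on monotone threshold circuits [17]. Its use of increasing paths follows the chain argument behind the Erdős–Littlewood–Offord inequality. The third step uses a restriction estimate of the kind proved in [18] with exponential dependence on the degree, and in [15] for Gaussian space.

### 3.3 Derivation of the Bound

Put $Q=\lceil C_0r\varepsilon^{-1}\ln(2nqN)\rceil$, where $C_0$ is a large absolute constant. A quantity is *negligible* if it is at most $(nqNQ)^{C}e^{-cQ}$. For large $C_0$, such quantities are smaller than every power of $1/Q$ used below. We do not optimize exponents.

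**Generating the Sample from Signs:** Name the classes $+$ and $-$ so that $\pi=P[Y=-]\le1/2$. For each $i\le N$, draw independently a uniform sign $z_i$ and two candidates $X_i^+,X_i^-$ from the class-conditional laws. If $\pi=0$, take $X_i^-$ to be any fixed input.

Declare $i$ *paired* with probability $2\pi$. The $i$th training point is $(X_i^{z_i},z_i)$ if $i$ is paired, and $(X_i^+,+)$ otherwise. This sample has the correct law.

Let $\rho$ be a subset of the paired indices of rate $\delta=Q^{-82}$. The *record* $U_i$ lists $z_i$, the two candidates, whether $i$ is paired, and whether $i\in\rho$. The records are i.i.d. and do not depend on the test input.

Fix $x$. Let $V_I$ indicate that leaf $I$ votes $+$, and put $M=\sum_IV_I=m(x,+)=q-m(x,-)$. Fix $t\in\{\frac12,\dots,q-\frac12\}$. Given the candidates and the set of paired indices, doubling the leaf margin gives

$$V_I=\mathbf 1[u_I>0],\qquad u_I=\sum_iw_{Ii}z_i-\theta_I. \tag{6}$$

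Here $w_{Ii}=\mathbf 1[X_i^+\in L_I]+\mathbf 1[X_i^-\in L_I]$ for paired $i$, and $w_{Ii}=0$ otherwise.

**Gates under Noise:** A *gate* is any function of the form (6) with weights in $\{0,1,2\}$, not all zero. Let $k_I$ be the size of the support of its weights. Let $e_I$ be the indicator vector of this support divided by $\sqrt{k_I}$. For a family $\mathcal F$, put $W_{\mathcal F}=\sum_{I\in\mathcal F}V_I$.

Write $\partial_if$ for half the difference between the values of $f$ at $z_i=1$ and $z_i=-1$. Write $\mathcal N_s$ for averaging over noise of rate $s$, so that $\partial_i\mathcal N_s=(1-s)\mathcal N_s\partial_i$. Finally, $\mathrm{sd}_\rho(f)$ is the standard deviation of $f$ over the signs in $\rho$, with everything else fixed.

**Lemma 1** *Let $0<s\le1$.*

*(a) Pointwise, $0\le\mathcal N_s\partial_iV_I\le Ce_{Ii}/\sqrt s$.*

*(b) If $k_I\ge12$ and at least a third of the nonzero weights equal $1$, then $|\mathcal N_s\partial_i\partial_jV_I|\le Ce_{Ii}e_{Ij}/s$ for $i\ne j$.*

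*(c) If $z'$ is obtained from a uniform $z$ by noise of rate $s$, then*
$$E(W_{\mathcal F}(z)-W_{\mathcal F}(z'))^2\le C\sqrt s\,\Big\|\sum_{I\in\mathcal F}e_I\Big\|^2 .$$

*Proof* We use $E[1/(B+1)]\le1/(s(k+1))$ for $B\sim\mathrm{Bin}(k,s)$.

For (a), the derivative vanishes unless $i$ is in the support and the remaining sum lies in an interval of length at most $4$. If $B$ other coordinates of the support are resampled, this has probability at most $C/\sqrt{B+1}$. Now apply Jensen's inequality.

For (b), average only over the $B$ resampled coordinates of weight $1$ other than $i,j$. The result is bounded by a sum of at most four absolute second differences of the distribution function of $\mathrm{Bin}(B,1/2)$. Each is at most $C/(B+1)$.

For (c), put $W=W_{\mathcal F}$ and $b=\sum e_I$. By Fourier expansion, the left side equals
$$2\int_0^s\sum_iE[\partial_iW\cdot\mathcal N_a\partial_iW]\,da.$$
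We have $\partial_iW\ge0$. Part (a) gives $\mathcal N_a\partial_iW\le Cb_i/\sqrt a$ and, at rate $1$, $E\partial_iW\le Cb_i$. Integrating proves the claim. ∎

**Balanced Gates:** The next lemma is the core of the argument. It shows that the distance from the total vote to the threshold is usually much larger than the fluctuation caused by a few signs.

**Lemma 2** *Let $\mathcal B$ be a family of at most $q$ gates on $\{\pm1\}^R$. Suppose that each has $k_I\ge Q^{130}$ and $|\theta_I|\le15\sqrt{k_I}$. Suppose also that each either has $k_I\ge|R|/8$ or has at least half of its nonzero weights equal to $1$. Let $M$ take values in $\{0,\dots,q\}$, with $M-W_{\mathcal B}$ nondecreasing in each sign. For uniform $z$ and an independent $\rho\subseteq R$ of rate $Q^{-80}$,*
$$P\big[\,|M-t|\le Q\,\mathrm{sd}_\rho(W_{\mathcal B})\big]\le C/Q .$$

*Proof* *Step 1: increasing paths.* Let $v\ge0$ with $\|v\|\le1$, and let the $\xi_i$ be independent and uniform on $[-1,1]$. For $0\le\tau\le1/2$, put $z_i(\tau)=\mathrm{sign}(\xi_i+\tau v_i)$. This path is nondecreasing. Its law $\mu_\tau$ at time $\tau$ is the product law with means $\tau v_i$.

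The two likelihood ratios between $\mu_0$ and $\mu_\tau$ have second moments $\prod(1-\tau^2v_i^2)^{-1}$ and $\prod(1+\tau^2v_i^2)$, both at most $2$. By Cauchy–Schwarz,

$$\mu_0(A)^2\le2\mu_\tau(A),\qquad\mu_\tau(A)^2\le2\mu_0(A). \tag{7}$$

This also holds for events that involve additional independent randomness.

*Step 2: grouping the gates.* Put $\kappa=Q^{-30}$. Call a group *fast* if some unit vector $v\ge0$ has $\langle e_I,v\rangle>\kappa$ for all its members. The gates with $k_I\ge|R|/8$ form a fast group, using the constant unit vector.

Let $\mathcal F$ be the other gates and let $H=\emptyset$. While $\mathcal F$ is nonempty, repeat the following round.

- Let $b$ be $\sum_{I\in\mathcal F}e_I$ with the coordinates in $H$ set to zero, and put $v=b/\|b\|$.
- Remove from $\mathcal F$ the fast group $\{I:\langle e_I,v\rangle>\kappa\}$. Add to $H$ every $i$ with $v_i>\kappa$.
- Define $b'$ from the new $\mathcal F$ and $H$ in the same way as $b$. Stop if $\|b'\|>\|b\|/2$.

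Each round adds at most $\kappa^{-2}$ indices to $H$. During the first $Q$ rounds we thus have $|H|\le Q^{61}$, so a nonempty $\mathcal F$ has $1/2\le\|b\|\le q$. The process therefore ends within $\log_2q+2$ rounds.

Any gates left over form the *slow* group. For this group, put $\sigma=\|b'\|$ and set $v$ to zero on the final $H$. Since $b\ge b'\ge0$, we have $\langle b',v\rangle\ge\sigma^2/\|b\|$. Hence

$$v_i\le\kappa,\qquad\langle e_I,v\rangle\le\kappa\ \text{ for slow } I,\qquad\langle b',v\rangle\ge\sigma/2. \tag{8}$$

There are at most $Q$ groups, and standard deviation is subadditive. It therefore suffices to bound the probability of

$$|M-t|\le Q^2\,\mathrm{sd}_\rho(W_{\mathcal G}) \tag{9}$$

by $C/Q^2$ for each fast group $\mathcal G$, and by $C/Q$ for the slow group.

*Step 3: a fast group.* Let $g(z)$ count the members with $|u_I(z)|\le Q^{-39}\sqrt{k_I}$. Except with negligible probability, each support meets $\rho$ in at most $2Q^{-80}k_I$ indices, and $|\sum_{i\in\rho}w_{Ii}z_i|\le Q^{-39}\sqrt{k_I}/2$. Hoeffding's inequality then shows that every gate not counted by $g$ has negligible $\mathrm{sd}_\rho$. Since $|M-t|\ge1/2$, event (9) then implies
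$$A=\{|M-t|\le2Q^2g\}.$$

Follow the path for the vector $v$ of this group, at times $\tau_j=8jQ^{-9}\le1/2$. In one step, the number of flips in the support of gate $I$ is a sum of independent indicators with mean at least $4Q^{-39}\sqrt{k_I}\ge Q^{26}$. Except with negligible probability, all these numbers are at least half their means.

In that case, a gate counted by $g$ at time $\tau_j$ is $0$ at $\tau_{j-1}$ and $1$ at $\tau_{j+1}$. Writing $M_j=M(z(\tau_j))$, we get $M_{j+1}-M_{j-1}\ge g(z(\tau_j))$.

So at any interior time at which the path is in $A$, an adjacent step raises $M$ by at least $|M_j-t|/(4Q^2)$. This step raises $\mathrm{sign}(M-t)\ln(4|M-t|)$ by at least $c/Q^2$. The latter quantity is nondecreasing along the path and has range at most $CQ$.

The path is therefore in $A$ at no more than $CQ^3$ of its at least $cQ^9$ times. Taking expectations, some $j$ has $\mu_{\tau_j}(A)\le CQ^{-6}$. By (7), $\mu_0(A)\le CQ^{-3}$.

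*Step 4: the slow group.* Condition on the signs in $H$, and let $W$ be the sum of the slow gates. Since $|H|\le Q^{-4}\sqrt{k_I}$, the thresholds remain $O(\sqrt{k_I})$, and at least a third of the remaining nonzero weights of each gate equal $1$. Lemma 1 applies on the remaining cube with the vectors $e_I$ restricted to it, after changing constants.

Put $J=Q^2$, $s=Q^{-16}$ and $\widetilde W=\mathcal N_sW$. Follow the path for the vector in (8), at times $\tau_j=j/(2J)$ for $0\le j\le J$. Consider one increment
$$Z=\widetilde W(z(\tau_{j+1}))-\widetilde W(z(\tau_j)).$$

We first bound its mean from below. Fix $\tau\le1/2$ and a remaining coordinate $i$ in the support of a slow gate. Leave out coordinate $i$. Under $\mu_\tau$, the sum of the weight-two terms is $O(\sqrt{k_I})$ with probability at least $1/2$. The sum of the weight-one terms has mean $O(\sqrt{k_I})$, variance of order $k_I$ and lattice spacing $2$. Coordinate $i$ is pivotal when this sum lies in a half-open interval of length at least $2$.

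The local limit theorem thus gives $E_{\mu_\tau}\partial_iV_I\ge ce_{Ii}$. By (8),
$$\frac{d}{d\tau}E_{\mu_\tau}W=\sum_iv_iE_{\mu_\tau}\partial_iW\ge c\sigma.$$
Since $E_{\mu_\tau}\widetilde W=E_{\mu_{(1-s)\tau}}W$, we obtain $EZ\ge4c_1\sigma/J$ for an absolute constant $c_1>0$.

Next we bound the variance. By multilinearity, $Z-Z_i$ does not depend on $\xi_i$, where
$$Z_i=z_i(\tau_{j+1})\,\partial_i\widetilde W(z(\tau_{j+1}))-z_i(\tau_j)\,\partial_i\widetilde W(z(\tau_j)).$$
Lemma 1(a) gives $|Z_i|\le Cb'_i/\sqrt s$. Each coordinate $l$ flips with probability at most $v_l$. Lemma 1(a), (b) and (8) therefore give
$$E|Z_i|\le2v_i\sup|\partial_i\widetilde W|+2\sum_{l\ne i}v_l\sup|\partial_i\partial_l\widetilde W|\le C\kappa b'_i/s .$$
By the Efron–Stein inequality,
$$\mathrm{Var}\,Z\le\sum_iEZ_i^2\le C\kappa s^{-3/2}\sigma^2=CQ^{-6}\sigma^2.$$
Hence $Z\ge3c_1\sigma/J$ except with probability $CQ^{-2}$.

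Now apply noise of rate $s$ to the path, using the same random set and the same fresh signs at all times. The new path $z'(\tau)$ is nondecreasing and has law $\mu_{(1-s)\tau}$ at time $\tau$. The conditional mean of $W(z'(\tau))$ given $z(\tau)$ is $\widetilde W(z(\tau))$. By Lemma 1(c), the event
$$|W(z'(\tau))-\widetilde W(z(\tau))|>c_1\sigma/J$$
has probability at most $C\sqrt sJ^2=CQ^{-4}$ at $\tau=0$. By (7), it has probability at most $CQ^{-2}$ at every $\tau$.

Each step of the new path thus raises $W$, and hence $M$, by at least $c_1\sigma/J$, except with probability $C/J$. The number of visits to $A'=\{|M-t|<c_1\sigma/(2J)\}$ is at most one plus the number of exceptional steps, so its mean is at most $C$. At some time the path is therefore in $A'$ with probability at most $C/J$. By (7), $\mu_0(A')\le C/Q$.

Finally, $\rho$ meets $H$ with probability at most $Q^{-19}$. Lemma 1(c) gives $E\,\mathrm{sd}_{\rho\setminus H}(W)^2\le CQ^{-40}\sigma^2$. By Markov's inequality, $Q^2\mathrm{sd}_\rho(W)<c_1\sigma/(2J)$ except with probability $C/Q$. Thus (9) has probability at most $C/Q$. ∎

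**Averaging the Dense Leaves:** We return to the sample. Let $\lambda_I^\pm$ be the expected numbers of training points of the two classes in $L_I$, and put $\Lambda=Q^{133}$. Call a leaf *dense* if $\lambda_I^-\ge\Lambda$ and $\lambda_I^+\le4\lambda_I^-$.

For a dense leaf, let $F_I$ be the average of $V_I$ over the signs in $\rho$. For every other leaf, let $F_I=V_I$. Put $F=\sum_IF_I$.

**Lemma 3** *$P[\,|M-F|\ge|M-t|/2\,]\le C/Q$.*

*Proof* Let $\mathcal D$ be the set of dense leaves. For $I\in\mathcal D$, the expected support size $\nu_I$ in (6) is at least $2\lambda_I^-\ge2\Lambda$.

Put $\Delta=Q^{-2}$. Enlarge $\rho$ to a set $R$ by adding each other paired index independently with probability $(\Delta-\delta)/(1-\delta)$. Then $R$ has rate $\Delta$ among the paired indices, and given $R$, the set $\rho$ has rate $Q^{-80}$ in it. Define
$$\mathcal B=\Big\{I\in\mathcal D:\ \Big|u_I-\sum_{i\in R}w_{Ii}z_i\Big|\le10\sqrt{\Delta\nu_I}\Big\}.$$
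This family does not depend on the signs in $R$.

We check Lemma 2 on the cube $\{\pm1\}^R$, conditionally on the candidates, the paired indices, $R$ and the other signs. By Chernoff's inequality, each of the following support estimates fails with negligible probability. Each support meets $R$ in at least $\Delta\nu_I/2\ge Q^{130}$ indices, which also gives the threshold condition. Write $a^\pm=P[X_i^\pm\in L_I]$. If both are at most $1/4$, a nonzero weight equals $2$ with probability at most $1/4$, so at least half of the nonzero weights in $R$ equal $1$. Otherwise a paired index is in the support with probability at least $1/4$, so the support covers at least $|R|/8$ indices of $R$.

The function $M-W_{\mathcal B}$ is a sum of nondecreasing votes. Lemma 2 gives

$$P[\,|M-t|\le Q\,\mathrm{sd}_\rho(W_{\mathcal B})]\le C/Q. \tag{10}$$

To pass from $\mathcal B$ to $\mathcal D$, condition instead on all the records, so that only $R$ is random. Except on a negligible set of records, every dense leaf has support size at most $2\nu_I$, has at most $2\delta\nu_I$ support indices in $\rho$, and satisfies $|\sum_{i\notin\rho}w_{Ii}z_i|\le Q\sqrt{\nu_I}$.

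Let $\mathcal L$ consist of the dense leaves with $|u_I-\sum_{i\in\rho}w_{Ii}z_i|\le\sqrt{\Delta\nu_I}$. The other dense leaves have negligible $\mathrm{sd}_\rho$, by Hoeffding's inequality.

The sum $\sum_{i\in R\setminus\rho}w_{Ii}z_i$ has conditional mean of absolute value at most $\sqrt{\Delta\nu_I}$, and conditional variance at most $8\Delta\nu_I$. Each $I\in\mathcal L$ is therefore missing from $\mathcal B$ with conditional probability at most $1/9$.

By Harris's inequality, all covariances of votes over the signs in $\rho$ are nonnegative. Expand $\mathrm{sd}_\rho(W_{\mathcal L})^2$ as the sum of these covariances. The pairs not contained in $\mathcal B$ carry at most $2/9$ of this sum in expectation. So, with conditional probability at least $1/2$,
$$\mathrm{sd}_\rho(W_{\mathcal B})^2\ge\tfrac12\,\mathrm{sd}_\rho(W_{\mathcal L})^2 .$$

Suppose that $|M-t|\le\frac Q4\mathrm{sd}_\rho(W_{\mathcal D})$. Since $|M-t|\ge1/2$, we get $|M-t|\le\frac Q2\mathrm{sd}_\rho(W_{\mathcal L})$. The event in (10) then has conditional probability at least $1/2$. It follows that
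$$P\big[\,|M-t|\le\tfrac Q4\,\mathrm{sd}_\rho(W_{\mathcal D})\big]\le C/Q .$$
Chebyshev's inequality gives $|M-F|\le\frac Q8\mathrm{sd}_\rho(W_{\mathcal D})$ except with probability $64/Q^2$. Together these prove the lemma. ∎

**Passing to Low Degree:** A function $f$ of the records has the orthogonal decomposition

$$f=\sum_{A\subseteq[N]}f_A,\qquad f_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}E[f\mid U_B]. \tag{11}$$

Let $f^{\le K}$ be the sum of the terms with $|A|\le K$.

**Lemma 4** *For $K=Q^{134}$, the norm $\|F-F^{\le K}\|_2$ is negligible.*

*Proof* It suffices to treat one leaf. Let $\chi_i$ be the label of training point $i$ if that point lies in the leaf, and $0$ otherwise. The vote is a function of $\sum_i\chi_i\in[-N,N]$. By discrete Fourier inversion, it is a combination of $2N+1$ products $\prod_i\exp(\mathrm i\omega\chi_i)$, with coefficients of modulus at most $1$.

Hence $F_I$ is the same combination of products $f=\prod_i\phi(U_i)$. Here $\phi(U_i)$ is $\exp(\mathrm i\omega\chi_i)$, averaged over $z_i$ if the leaf is dense and $i\in\rho$. For $\alpha>0$, independence gives

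$$\sum_A(1+\alpha)^{|A|}\|f_A\|_2^2=\big(E|\phi|^2+\alpha\,\mathrm{Var}\,\phi\big)^N. \tag{12}$$

Suppose first that the leaf is dense. Let $Z^\pm$ be the values of $\exp(\mathrm i\omega\chi_i)$ for the two labeled candidates, and put $\mathcal E=\pi E|Z^+-Z^-|^2$. Then $E|\phi|^2=1-\delta\mathcal E/2$.

Averaging does not increase variance. Comparing $\exp(\mathrm i\omega\chi_i)$ with an independent copy of $Z^+$ therefore gives
$$\mathrm{Var}\,\phi\le\mathcal E+2(1-\pi)a^+(1-a^+)|e^{\mathrm i\omega}-1|^2 .$$
Density gives $(1-\pi)a^+\le4\pi a^-$. Also $\mathcal E\ge\pi a^-(1-a^+)|e^{\mathrm i\omega}-1|^2$. Thus $\mathrm{Var}\,\phi\le9\mathcal E$, and (12) is at most $1$ for $\alpha=\delta/18$. The squared norm above degree $K$ is at most $(1+\delta/18)^{-K}$, which is negligible.

Suppose next that the leaf is not dense and $\lambda_I^++\lambda_I^-\le5\Lambda$. Then $\mathrm{Var}\,\phi\le20\Lambda/N$. Taking $\alpha=1$ bounds the squared norm above degree $K$ by $2^{-K}e^{20\Lambda}$, which is negligible.

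In the remaining case, $\lambda_I^+\ge4\max(\lambda_I^-,\Lambda)$. Then
$$P[V_I=0]\le E\,2^{-\sum\chi_i}\le\exp(\lambda_I^--\lambda_I^+/2)\le e^{-\Lambda},$$
so $F_I$ has negligible variance. ∎

**Counting for a Polynomial:** Fact B concerns Gaussian inputs. We use Fact A to apply it to our discrete polynomial.

**Lemma 5** *Let $D\ge2$. Let $p$ be a multilinear polynomial with integer coefficients, of degree at most $D$, in at most $2^D$ signs. Suppose that $1\le|p|\le2^D$ on the cube. Then $P[p>0]$ can be computed deterministically to within $\varepsilon$ in time $\exp((D/\varepsilon)^{O(1)})$.*

*Proof* Let $\eta=c\varepsilon^2$. Let $\rho_0$ have rate $\delta_0\le(\eta/D)^{C_1}$, for a large constant $C_1$. Obtain $\rho_{j+1}$ from $\rho_j$ by deleting each element independently with probability $1/D$. For uniform $z$, let $\Gamma_j\in[1,4^D]$ be the average of $p^2$ over the signs in $\rho_j$. We show that $\Gamma_j$ changes little with $j$.

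Given $\rho_{j+1}$, the quantity $\Gamma_{j+1}$ is a polynomial of degree at most $2D$ in the other signs. Among these, $\rho_j\setminus\rho_{j+1}$ has rate at most $\delta_0$. Let $\Gamma'$ be the value of $\Gamma_{j+1}$ after resampling this set. Apply Fact A to $\Gamma_{j+1}-e^a$ and integrate over $0\le a\le D\ln4$. This gives
$$E|\ln(\Gamma_{j+1}/\Gamma')|\le CD^2\sqrt{\delta_0}.$$

Put $Z=\Gamma_{j+1}/\Gamma_j$ and $Z'=\Gamma'/\Gamma_j$. Condition on $\rho_j$ and the signs outside it, and let $f=p^2/\Gamma_j$ on the resulting subcube. Hypercontractivity gives
$$EZ^2=\sum_AD^{-|A|}\hat f(A)^2\le\|f\|_{1+1/D}^2\le(1+2/D)^{2D}\le e^4 .$$
Given also $\rho_{j+1}$, the variables $Z,Z'$ are independent with mean $1$. Therefore, unconditionally,
$$E|Z-1|\le E|Z-Z'|\le E\big[(Z+Z')\min(1,|\ln(Z/Z')|)\big]\le CD\delta_0^{1/4}.$$

After $\lceil D\ln(2^D/\eta)\rceil$ steps, the set $\rho_j$ is empty except with probability $\eta$, and then $\Gamma_j=p(z)^2$. Sum the last estimate over these steps and apply Markov's inequality. For large $C_1$, we get $p(z)^2\ge(1-\eta)\Gamma_0$ with probability at least $1-2\eta$.

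Let $z'$ be $z$ resampled on $\rho_0$. The same estimate holds for $z'$. By Fact A, the signs of $p(z)$ and $p(z')$ agree except with probability $\eta$. So $p(z)p(z')/\Gamma_0\ge1-\eta$ with probability at least $1-5\eta$. This ratio has second moment $1$, so its mean is at least $1-C\sqrt\eta$.

Let $\bar p$ be the average of $p$ over the signs in $\rho_0$. The mean just bounded equals $E[\bar p^2/\Gamma_0]$. Hence

$$E\big[\mathrm{sd}_{\rho_0}(p)^2/\Gamma_0\big]\le C\sqrt\eta. \tag{13}$$

Now let $g$ be a standard Gaussian vector, and put $a=(\eta/D)^{C_1}$ and $b=\lceil D/\eta\rceil$. Take $z=\mathrm{sign}(g)$ and $\rho_0=\{i:|g_i|<a\}$. These are independent, and $\rho_0$ has rate at most $a$. Define the odd polynomial
$$\psi(u)=\int_0^u(1-v^2/b^2)^k\,dv\Big/\int_0^b(1-v^2/b^2)^k\,dv .$$
It maps $[-b,b]$ into $[-1,1]$. On $[a,b]$ we have $1-\psi\le C\sqrt k\,e^{-ka^2/b^2}$. Choose $k=(D/\eta)^{O(1)}$ so that this is at most $4^{-D}/8$.

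Put $\tilde z_i=\psi(g_i)$ on $\rho_0$ and $\tilde z_i=z_i$ elsewhere. Condition on all the $|g_i|$ and on the signs outside $\rho_0$. Passing from $z$ to $\tilde z$ multiplies each remaining sign by a fixed number in $[0,1]$. So $p(z)$ and $p(\tilde z)$ both have mean $\bar p$ and variance at most $\mathrm{sd}_{\rho_0}(p)^2$.

By (13), Chebyshev's inequality and $\Gamma_0\ge1$, these two values have the same sign and $|p(\tilde z)|\ge1/4$, except with probability $C\sqrt\eta$.

Except with probability $\eta$, all $|g_i|\le b$. The partial derivatives of $p$ are at most $2^D$ in absolute value on the solid cube. Hence $p(\psi(g_1),\psi(g_2),\dots)$ is then within $1/8$ of $p(\tilde z)$.

This polynomial in $g$ has degree $(D/\eta)^{O(1)}$, and it has the sign of $p(z)$ except with probability $C\sqrt\eta$. Evaluating it on all outputs of the generator in Fact B proves the lemma. ∎

**Proof of Theorem 1:** Fix $j_1,\dots,j_r$. Each event $m(x_a,y_a)\ge j_a$ has the form $\pm(M-t)>0$ for the input $x_a$. By Lemmas 3 and 4, except with probability $C/Q$, the function $\pm(F^{\le K}-t)$ has the same sign as $\pm(M-t)$ and has absolute value at least $1/8$. All $r$ functions are defined on the same records.

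A record takes at most $6n^2$ values. Round its probabilities to multiples of $2^{-Q}$, and generate it from $Q$ uniform signs. This changes the joint law of the records by a negligible amount in total variation. Each $F^{\le K}$ becomes a polynomial of degree at most $KQ$ in $NQ$ signs. By (11), it is bounded by $q(2N+1)^K$.

Round the coefficients of $\pm(F^{\le K}-t)$ to $Q^{O(1)}$ binary places, changing its values by less than $1/16$. Multiply by a power of two, at least $32$, that makes all coefficients even integers, and add $1$. The resulting polynomial $p_a$ takes odd integer values. Its sign indicates the $a$th event except with probability $C/Q$.

We now use the identity

$$\mathbf 1[p_a>0\ \forall a]=2^{-r}\sum_{A\subseteq[r]}\mathrm{sign}\prod_{a\in A}p_a . \tag{14}$$

After reduction to multilinear form, each product satisfies the hypotheses of Lemma 5 with $D=Q^{O(1)}$. Estimate the mean of each sign to within $\varepsilon/2$, and let $G(j_1,\dots,j_r)$ be the average of these estimates. The total error is at most $\varepsilon/2+Cr/Q\le\varepsilon$.

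Equations (2) and (3) are convex combinations of the probabilities just estimated. This gives (5) and the statement on moments. The running time is checked next. ∎

### 3.4 Time Complexity

To construct $F^{\le K}$, we tabulate $E[F_I\mid U_B]$ for every leaf, every $B$ with $|B|\le K$ and every value of $U_B$. There are $q(2nN)^{O(K)}$ entries. Each is a tail probability of a sum of $N$ independent variables with values in $\{-1,0,1\}$. It is computed exactly by convolution, in time polynomial in $N$ and the input length.

Expanding these tables in signs, forming the products in (14) and applying Lemma 5 take $\exp(Q^{O(1)})$ operations. Repeating this for all $(2nq)^r$ terms of (3) stays within (4). The number of trees enters only through the binomial weights $c_y(j)$, which take time polynomial in $T$ and $q$. The groups and paths of Lemma 2 occur only in the analysis and are never computed.

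### 3.5 Practical Considerations

The exponent in (4) is large, and (1) and simulation remain much cheaper to evaluate. Like (1), Theorem 1 takes the distribution as given. This may be a bootstrap distribution.

For $r\ge2$, the quantity (3) is the $r$th moment, over samples, of the error averaged over the choice of trees. We do not treat products in which the same trees appear in several factors.

With more than two classes, one can merge all classes other than $y$ and break all ties against $y$. If $y$ wins in the merged problem, it also wins in the original one. The lower bound in (5) then bounds $P[\zeta(x)=y]$ from below, and so bounds the expected error from above. We claim no tightness in that case.

## 4 Examples

### 4.1 The Best Set Leaves a Constant Gap

Let $h=1$, and let $d=q=T$ be odd. Take binary attributes and $x=(0,\dots,0)$. Let $X$ be uniform on the $d$ inputs with exactly one zero, and let $Y$ be an independent fair label.

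No training point lies in two leaves of $x$. As $N\to\infty$, the law of $m(x,y)$ therefore tends to $\mathrm{Bin}(q,1/2)$, and $P[\zeta(x)=y]\to1/2$.

Now let $T\to\infty$, and put $u=(2j-q)/\sqrt q$. Both $P[m(x,y)\le j]$ and the binomial tail in (1) equal $\Phi(u)+o(1)$ uniformly in $j$, where $\Phi$ is the normal distribution function. Since $\beta\le P[m(x,y)\le j]$, every instance of (1) gives at least
$$1-\Phi(u)(1-\Phi(u))-o(1)\ge 3/4-o(1).$$
Both bounds in (5) are within $2\varepsilon+o(1)$ of $1/2$. A better confidence region in (1) would thus not suffice to obtain Theorem 1.

### 4.2 Three Classes

Inequality (1) is stated in [2] for any number of classes, but it can fail under plurality voting. Take $d=3$, $h=1$ and $x=(0,0,0)$. Give the inputs $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$ equal mass and three different labels.

With probability tending to $1$ as $N\to\infty$, each class receives exactly one path. The right side of (1) then tends to $0$ for every class as $N,T\to\infty$, although the three left sides sum to $1$. So (1) itself needs a restriction, such as the restriction to two classes made here.

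## 5 Discussion

For two classes and a known finite distribution, the classification probabilities and the moments (3) admit deterministic two-sided bounds of any prescribed additive accuracy. For fixed accuracy and moment order, the cost is quasi-polynomial, with no condition on the sample size, the margins or the overlap between leaves. The main reason is that changing a training point from one class to the other moves all votes in the same direction.

It remains open whether polynomial time is possible, and whether the dependence on $1/\varepsilon$ can be made polynomial. Plurality among three or more classes, and splits chosen by information gain, both lose the monotonicity used here and would need a different argument.
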